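# Persistence-Based Clustering Recovers Entire Basins of Attraction Under Random Errors Larger Than the Graph Radius

Claude

*Autonomous unpublished manuscript*

**Abstract:** Persistence-based clustering climbs an estimated density in the $\delta$-neighborhood graph of a sample, then merges the clusters of low prominence. Its original guarantees cover only the tops of the basins of attraction. Entire basins were known to be recoverable by hill-climbing when the estimate determines the direction of the gradient. We prove that merging recovers them in a regime where it does not.

We consider a generic smooth positive density on a closed Riemannian manifold of any dimension $m\ge2$, a graph whose degree is at least of order $\log^2 n$, and the version of the algorithm that scans neighbors by decreasing value. For a small exponent $c>0$, the fraction of misassigned points tends to zero under random errors of size $\delta^{1-c}$, although the density varies by only $O(\delta)$ along an edge. This holds for independent identically distributed errors of arbitrary law on sparse graphs, for Gaussian errors, and for the ball estimator computed from the sample itself with a bandwidth polynomially smaller than $\delta$. Deterministic errors of size $O(\delta)$ can already destroy the conclusion.

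The proof rests on a polynomial bound, valid in every dimension, for the scale at which invasion percolation on a slope starts to follow that slope.

**Key-words:** clustering, topological persistence, Rips graph, watershed, invasion percolation.

## 1 Introduction

Mode-seeking methods define clusters as the basins of attraction of the peaks of a density $f$. In practice they climb an estimate $\tilde f$, whose own basins may be tiny and meaningless. The usual remedy is to smooth $\tilde f$. Chazal, Guibas, Oudot and Skraba [1, 2] proposed instead to keep the rough estimate and repair the clusters afterwards, by merging them according to topological persistence.

They proved that this gives the right number of clusters, and that each cluster is correct down to about the level where it meets another one. Below that level they gave examples showing that no uniform guarantee is possible. Yet their experiments suggest that merging reassembles whole basins from a mosaic of spurious ones. Why would it do so, when the estimate says almost nothing about the gradient?

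The later analyses that we know do not address this question. Some concern the cluster tree rather than the basins [6]. Others recover the basins from an estimator with consistent derivatives [3, 5]. The closest result is that of Arias-Castro, Coda and Qiao [4], who climb the degrees of the $\delta$-neighborhood graph under the condition $\delta\gg(\log n/n)^{1/(m+2)}$. That condition makes the error of the estimator $o(\delta)$, so the highest neighbor of a vertex lies in the direction of the gradient.

**Our contributions.** We show that merging recovers the entire basins under random errors of size $\delta^{1-c}$ (Theorem 4.1). The ratio of noise to signal along an edge is then a power of $1/\delta$. The gradient is not estimated at any step: it emerges as the mean direction of a long sequence of merges. Randomness is essential, since deterministic errors of size $O(\delta)$ can send a whole sublevel-set into one cluster (Proposition 5.4).

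The clusters form a watershed, that is, a seeded spanning forest [7], and can be explored by invasion percolation [8, 9]. When noise dominates, the invasion takes place near the critical point of percolation. Such models are well understood on planar lattices [10, 11, 13]. In general dimension, the bound of [12] on the correlation length is exponential, which is too weak for our purpose.

We obtain polynomial bounds without any information on critical exponents. The reason is that the space above a locally highest point of a cluster is unexplored, and a single path through that space is enough to escape. We use this first to confine the invasion, then to find vertices at which its future can be reflected independently of its past. Decompositions at cut points are classical [14, 15], and randomization has been used before to remove the bias of discrete gradients [16]. What is new here is that cut points occur with polynomial frequency, uniformly through the critical regime.

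Our exponent $c$ is small. We do not reach errors of fixed size, nor bandwidths comparable to $\delta$. We also fix one tie-breaking choice in the algorithm, described in Section 3.

## 2 Mathematical Background

### 2.1 Densities and their basins of attraction

Throughout, $\mathbb X$ is a compact connected Riemannian manifold without boundary, of dimension $m\ge2$, and $f$ is a smooth positive probability density on $\mathbb X$. We assume that $f$ is *generic*: it is a Morse function with distinct critical values, and both gradient lines ascending from each critical point of index $m-1$ end at peaks. The ascending regions $A(p)$ of the peaks are open and cover $\mathbb X$ up to a null set.

Each peak $p$ other than the highest has a saddle $s_p$ at which its component in the superlevel-sets meets that of a higher peak. Its *prominence* is $f(p)-f(s_p)$. The highest peak has infinite prominence. We fix $\tau\in(0,\max f)$, different from all the prominences, and call a peak *prominent* if its prominence exceeds $\tau$.

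Let $p$ be a non-prominent peak. One line ascending from $s_p$ enters the component of $\{f>f(s_p)\}$ that contains $p$. Let $q(p)$ be the peak at the end of the other line. Iterating $q$ leads to a prominent peak. Indeed, by induction on the merges, the iterates stay in any component of a superlevel-set until they reach a prominent peak or the highest peak of that component.

The *basin* $B_\tau(p)$ of a prominent peak $p$ is the union of the regions $A(p')$ over the peaks $p'$ that lead to $p$, including $p$ itself. This agrees with Eq. (4) of [1], except that a peak absorbed by a component with several prominent peaks goes to the adjacent basin rather than to the highest one.

### 2.2 Invasion in a graph

Consider a locally finite graph whose vertices carry values, with ties broken by a total order. The *level* of an edge is the value of its lower endpoint. An edge *beats* another if its lower endpoint is higher, or if they have the same lower endpoint and its other endpoint is higher. In particular, $xb'$ beats $xb$ exactly when $b'$ is higher than $b$.

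The *invasion* from a vertex starts with that vertex and repeatedly adds the best edge leaving the current set, together with its new endpoint.

**Lemma 2.1**

(a) *If a path contains an invaded vertex and all its edges beat $e$, then $e$ is not added until all the vertices of the path are invaded.*

(b) *Let $T$ be the set invaded up to some time and $x$ its last vertex. The invasion from any vertex of $T$ stays in $T$ until it reaches $x$.*

**Proof.** For (a), as long as the path is not fully invaded, one of its edges is available.

For (b), let $e$ leave $T$ from a vertex $s\ne x$. Every edge added after $s$ beats $e$. In the invasion tree, the path from $s$ to $x$ consists of two branches issued from a common ancestor. Suppose its worst edge was added no later than $s$. The other branch was then incomplete, so one of its edges was available and worse, which is absurd. Hence all the edges of this path beat $e$, and (a) applies. □

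### 2.3 Probabilistic tools

We use the Mecke formula [17, Theorem 4.1]: for a Poisson process $\omega$ of intensity $\nu$,
$$\mathrm E\sum_{x\in\omega}F(x,\omega)=\int \mathrm E\,F(x,\omega\cup\{x\})\,d\nu(x).$$

Our estimates involve a large parameter $\Lambda$. A quantity is *polynomial* if it lies between $\Lambda^{-C}$ and $\Lambda^{C}$, with $C$ depending only on $m$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\Lambda^{-A})$ for every $A$. A *window* is a ball centered at the origin whose radius is an arbitrary fixed power of $\Lambda$.

**Lemma 2.2** *Mark each cube of a tiling with probability at most $1/\Lambda$, the marks being independent beyond a bounded number of cubes. Then, w.o.p., a window contains no chain of $\Lambda$ distinct marked cubes in which consecutive cubes are a bounded number of cubes apart.*

**Proof.** There are at most $C^\Lambda$ chains from a given cube, and each contains $\Lambda/C$ independent cubes. □

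## 3 Algorithm

The input is a point cloud $L$, values $\tilde f$ on $L$, and parameters $\delta,\tau$. The Rips graph joins the points at distance at most $\delta$. The algorithm maintains a partition into entries. The *root* of an entry is its highest vertex.

1. Process the vertices $x$ by decreasing value. Create the entry $\{x\}$.
2. Scan the higher neighbors $y$ of $x$ by decreasing value. Merge the entries of $x$ and $y$ unless both roots have value at least $\tilde f(x)+\tau$.
3. Output the entries whose root has value at least $\tau$.

The first neighbor scanned is always joined to $x$, which is the hill-climbing step. This is the algorithm of [2], with the scanning order specified. The earlier version [1] differs when a non-prominent entry touches several prominent ones at the same vertex: it then chooses the highest root. That choice is not local, and we make no claim about it.

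We call *seeds* the roots of the final entries.

**Lemma 3.1**

(a) *A vertex $r$ is a seed if and only if no path with values above $\tilde f(r)-\tau$ joins it to a higher vertex.*

(b) *Until it meets a seed, the invasion from a vertex stays in the final entry of that vertex.*

(c) *A component of the subgraph on $\{\tilde f\ge t\}$ that contains at most one seed lies in a single final entry.*

**Proof.** Edges are scanned from best to worst. Call a root *old* once the current level is at least $\tau$ below it. An old root can only be merged with lower roots, so it is a seed. An entry whose root is not old has never had an edge refused, so it is a whole component of the graph scanned so far. This gives (a).

It follows that an edge between two entries is refused exactly when both contain seeds. The procedure is therefore Kruskal's algorithm on the graph with all seeds identified. Assertion (b) is the cut property of the optimal spanning tree. In the situation of (c), no edge of the component is refused. □

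## 4 Theoretical Guarantees

### 4.1 Overview of the results

Let $L$ consist of $n$ independent points drawn from $f$. Let $\delta=\delta_n\to0$ be such that $n\delta^m\ge\log^2n$ and $n$ is bounded by a fixed power of $1/\delta$. Given $a\in(0,1/4]$ and $c>0$, we consider three kinds of estimates.

- **(E1)** $\tilde f(x_i)=f(x_i)+\xi_i$, where the $\xi_i$ are i.i.d., independent of $L$, and satisfy $|\xi_i|\le\delta^{1-c}$. Their law is otherwise arbitrary. The graph is sparse: $n\delta^m\le\delta^{-c}$.
- **(E2)** $\tilde f(x_i)=f(x_i)+\xi_i$, where the $\xi_i$ are i.i.d. $N(0,\sigma^2)$, independent of $L$, with $\delta\le\sigma\le\delta^{1-c}$.
- **(E3)** $\tilde f(x)=|L\cap B(x,h)|/(nv_mh^m)$, where $v_m$ is the volume of the Euclidean unit ball, $h\le\delta^{1+a}$, and $\delta\le(nh^m)^{-1/2}\le\delta^{1-c}$.

**Theorem 4.1** *There is $c=c(m,a)>0$ such that the following holds under each of* (E1), (E2), (E3). *Let $K$ be a compact subset of the union of the ascending regions of the peaks. With probability tending to $1$, the algorithm outputs exactly one cluster $C(p)$ for each prominent peak $p$, and*
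$$C(p)\cap K=B_\tau(p)\cap L\cap K .$$
*In particular, the fraction of misassigned points tends to $0$ in probability.*

The core of the proof concerns a *flat model*, which describes the input at scale $\delta$ near a regular point of $f$. Let $\mu$ be a measure on $[0,\Lambda]$ whose mass lies between $(\log\Lambda)^{3/2}$ and $\Lambda$. Take a Poisson process on $\mathbb R^m$ with marks $\xi$, of intensity $dx\otimes\mu(d\xi)$, and join the points at distance at most $1$. The *altitude* $z(x)$ of a vertex is its last coordinate. Its *value* is $w(x)=z(x)+\xi(x)$. The other coordinates are called horizontal.

**Theorem 4.2** *There is $C_0=C_0(m)\ge2$ such that the following holds w.o.p., uniformly in $\mu$, with $H=\Lambda^{C_0}$. The invasion from any vertex of $B(0,4)$ passes altitude $2H$. Until then it stays above altitude $-2\Lambda$ and within distance $H/\Lambda$ of the vertical axis.*

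We prove Theorem 4.2 in the rest of this section, and deduce Theorem 4.1 in Section 5. We will often use the following observation. W.o.p., every cube of the grid of side $1/(10m)$ in a window contains a vertex. From each vertex $x$ there is then a *ladder*: a path of increasing altitudes that climbs a column of cubes. Its values are at least $z(x)$.

### 4.2 Bounding the size of the ponds

The vertices of value above $t$ include all those of altitude above $t$, and none of altitude at most $t-\Lambda$. We show that a large component cannot stay trapped between these two altitudes.

**Lemma 4.3** *There is a polynomial $R_1$ such that the following holds w.o.p. for all vertices $o,x$ of a window with $w(x)>w(o)$. The component of $x$ in the subgraph on $\{w>w(o)\}$ either has diameter at most $R_1$, or contains a vertex of altitude above $w(o)$ within distance $R_1$ of $x$.*

**Proof.** By the Mecke formula and translation invariance, we may replace $w(o)$ by $0$ and treat $x$ as an added vertex. Call *open* the vertices of positive value. They form a Poisson process whose intensity at altitude $u$ is the non-decreasing function $g(u)=\mu[-u,\infty)\le\Lambda$.

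Put $W=10m\Lambda$ and $\eta=\Lambda^{-10m}$. An *escape* from a point $y$ is a path from $y$ to altitude at least $z(y)+\Lambda$, whose other vertices are open, above altitude $z(y)+\eta$, and within distance $W$ of $y$. An escape from an open vertex reaches a positive altitude. The probability $\pi(u)$ of an escape from a given point of altitude $u$ is non-decreasing in $u$. Let
$$u_0=\inf\{u: g(u)\pi(u)\ge\eta\}\in[-\Lambda,+\infty].$$

*Step 1: low paths are short.* Let $u=\min(u_0-\frac12,0)$. The open vertices below altitude $u$ are dominated by a homogeneous Poisson process of intensity $g(u)$, which is itself dominated by the open process above altitude $u$.

Tile space by cubes of side $\Lambda$. Mark a cube if some path of the homogeneous process starts in it and moves by $\Lambda$ in some coordinate. Stop such a path as soon as it does so, and regard that coordinate as the altitude. Its lowest vertex then has an escape, unless two of its vertices have altitudes within $\eta$. So a cube is marked with probability at most
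$$C\Lambda^m g(u)\pi(u)+C\Lambda^{2m+1}\eta\le 1/\Lambda .$$
By Lemma 2.2, w.o.p. every open path of diameter at least $\Lambda^3$ in the window rises above altitude $u$. If $u=0$, the lemma follows. Assume from now on that $u=u_0-\frac12$.

*Step 2: large components have many summits.* Let $P$ be the component of $x$ among the open vertices of $B(x,R_1/2)$. We may assume that $P$ reaches distance $R_1/2-1$ from $x$ and has no vertex of positive altitude.

Call $s\in P$ a *summit* if $z(s)\ge u_0-\frac12$ and every vertex of $P$ within horizontal distance $2W$ of $s$ has altitude at most $z(s)+\eta/2$. Start from a vertex above $u_0-\frac12$, and move to a vertex violating the second condition as long as there is one. After at most $2\Lambda/\eta$ moves we reach a summit. By Step 1, for any prescribed polynomial $J$, a large enough polynomial $R_1$ ensures that $P$ has $J$ summits at mutual horizontal distances greater than $10W$.

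*Step 3: summits offer independent escapes.* Explore $P$ one vertex at a time, revealing the open vertices in its unit ball. Let $Z(y)$ be the vertical cylinder of radius $W$ around a point $y$. A location $y$ that is revealed for the first time at the current step is *exposed* if:

- $z(y)>u_0$;
- all the unit balls processed so far, including the current one, that meet $Z(y)$ lie below altitude $z(y)+\eta$;
- $Z(y)$ is disjoint from the cylinders of the earlier trials.

If there are open vertices at exposed locations, choose one, $y$, and make a *trial*: reveal $Z(y)$ and look for an escape from $y$. The part of $Z(y)$ above $z(y)+\eta$ is unexplored, so the trial succeeds with conditional probability $\pi(z(y))\ge\eta/\Lambda$. A success gives the second alternative of the lemma. With $k=\lceil\Lambda^2/\eta\rceil$, the probability that $k$ trials are made and all fail is at most $e^{-\Lambda}$.

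Suppose fewer than $k$ trials are made. Then at least $J-k$ of the summits $s$ are at horizontal distance more than $2W+1$ from every trial vertex. For each of them, every point of the cap
$$B(s,1)\cap\{z>z(s)+1-\eta/2\}$$
is exposed when it is revealed. This cap has intensity at least $\eta^{m+1}/C$. Let $\lambda_i$ be the intensity of the exposed set at step $i$. For a suitable polynomial $J$, we get $\sum\lambda_i\ge8k$.

Exposed points lie in the top slice, of thickness $\eta$, of the current ball, so $\lambda_i\le1$. A trial therefore occurs at step $i$ with conditional probability at least $\lambda_i/2$. It follows that $\exp(\sum\lambda_i/4-\#\text{trials})$ is a supermartingale, and the present case has probability at most $e^{-k}$. □

### 4.3 Confining the invasion

**Lemma 4.4** *There is a polynomial $R$ such that, for every fixed power $\rho$ of $\Lambda$, the following holds w.o.p. The invasion from any vertex of $B(0,\rho)$ passes altitude $\rho$, and until then any two invaded vertices $x,y$ satisfy*
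$$|x-y|\le R\,(1+|z(x)-z(y)|), \tag{1}$$
$$z(y)\ge z(x)-\Lambda\quad\text{if } y \text{ is invaded after } x. \tag{2}$$

**Proof.** Stop the invasion when it passes altitude $\rho$ or leaves $B(0,10R\rho)$. The ladder from $x$ and Lemma 2.1(a) show that later vertices have value at least $z(x)$. This gives (2).

Call an invaded edge an *outlet* if it is worse than all the later ones. Let $e_1,e_2,\dots$ be the outlets, $o_j$ the lower endpoint of $e_j$, and $t_j=w(o_j)$. The $t_j$ are non-decreasing. Let $G_j$ be the set of vertices invaded from $e_{j-1}$ included (from the start if $j=1$) to $e_j$ excluded.

An edge added after an outlet beats it, so it was not available before. Thus $G_j$ is spanned by a tree whose edges beat $e_j$, and $e_j$ is attached to this tree. Each component of the tree minus $o_j$ has values above $t_j$. It cannot satisfy the second alternative of Lemma 4.3: with a ladder, we would get a path beating $e_j$ that passes altitude $\rho$, against Lemma 2.1(a). Hence $G_j$ has diameter at most $2R_1+2$. Consecutive points $o_j$ are within $3R_1$ of each other, and every invaded vertex is within $3R_1$ of one of them.

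Tile space by cubes of side $R_1$. Mark a cube if two vertices within distance $3R_1$ of it have values within $\eta_1$. For a small polynomial $\eta_1$, this has probability at most $1/\Lambda$. By Lemma 2.2, whenever the sequence $(o_j)$ moves by $\Lambda^2R_1$, it makes a non-trivial step from an unmarked cube, and $t_j$ increases by at least $\eta_1$. So, for $i<j$,
$$|o_i-o_j|\le2\Lambda^2R_1\big(1+(t_j-t_i)/\eta_1\big).$$
Since $|t_j-z(o_j)|\le\Lambda$, this gives (1) with a polynomial $R$ independent of $\rho$. By (1) and (2), the invasion cannot leave $B(0,10R\rho)$ first. □

### 4.4 Finding cut vertices

For a vertex $x$, let $I(x)$ be its invasion stopped on reaching altitude $z(x)+3\Lambda$. The *depth* of $x$ is $z(x)-\min_{I(x)}w$. Call $x$ a *source* if $I(x)$ does reach that altitude, lies in $B(x,5R\Lambda)$, and has $x$ as its vertex of least altitude. Whether $x$ is a source, and its depth if so, depend only on the vertices above altitude $z(x)-1$.

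By Lemmas 2.1(b) and 4.4, w.o.p. the following holds for all $x$ in a window:
$$\text{the vertex of least altitude of } I(x) \text{ is a source, of depth at most that of } x. \tag{3}$$

Put $\kappa=(R\Lambda)^{-2m}$. Sources form a stationary point process. Let $u^*$ be the least $u$ such that the sources of depth at most $u$ have intensity at least $\kappa$.

**Lemma 4.5** *The number $u^*$ is finite, and $g(u)\le C\log\Lambda$ for all $u<u^*$.*

**Proof.** Depths are at least $-\Lambda$. Suppose $g(u)>C\log\Lambda$, which is true for $u=0$. If $C$ is large, then with probability at least $1/2$ every grid cube in a given column of height $3\Lambda+2$ contains a vertex with $\xi\ge-u$. By Lemma 2.1(a), such a vertex in the bottom cube has depth at most $u$. By (3), with probability at least $1/3$ there is a source of depth at most $u$ within distance $6R\Lambda$. These sources therefore have intensity at least $\kappa$, so $u^*\le u$. □

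Put $\eta=\kappa^{10}$ and $D=10R\Lambda$. Let $v$ be the $i$-th vertex of $B(0,4)$ in order of altitude, for some $i$. Stop the invasion from $v$ when it passes altitude $2H$, where the power $H$ of $\Lambda$ will be fixed later.

**Definition 4.6** *An invaded vertex $y$ with $z(y)>5$ is a* cut *if:*

(i) *every other invaded vertex $x$ with $|z(x)-z(y)|\le1$ satisfies $|z(x)-z(y)|>1-2\eta$ and is within horizontal distance $D$ of $y$;*

(ii) *no other vertex of the process is within altitude $2\eta$ and horizontal distance $D+1$ of $y$.*

If the invasion never passes altitude $2H$, it has no cuts.

**Lemma 4.7** *There is a polynomial $R_2$, independent of $H$, such that w.o.p. every interval of altitudes of length $R_2$ in $[0,2H]$ contains a cut.*

**Proof.** Let $\mathcal G$ be the event that ladders exist and that (1)–(3) hold in a large window. Let $\mathcal F_b$ be generated by the vertices of altitude at most $b$. For $b\ge10$, let $E_b$ be the following event: at some time before passing altitude $b+19\Lambda$, the invaded set has a vertex $y$ with $z(y)\ge b$ that satisfies (i) and (ii), and another vertex $3\Lambda$ above $y$. Then $E_b\in\mathcal F_{b+20\Lambda}$. On $\mathcal G$, the vertex $y$ remains a cut by (2).

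By Markov's inequality, the event $A_b=\{\mathrm P(\mathcal G\mid\mathcal F_b)\ge3/4\}$ has overwhelming probability. We will show that $\mathrm P(E_b\mid\mathcal F_b)\ge p$ on $A_b$, for a polynomial $p$. The lemma follows by considering $\lceil\Lambda/p\rceil$ consecutive slabs of thickness $20\Lambda$. All probabilities below are conditional on $\mathcal F_b$, on the event $A_b$.

*Step 1: a sealed initial segment.* The first invaded vertex above altitude $b-1$ is $\mathcal F_b$-measurable. Let $U$ be the part above altitude $b$ of the ball of radius $100R\Lambda$ around it. Choose $\xi^*$ with $\mu[\xi^*,\infty)\ge\kappa\ge\mu(\xi^*,\infty)$. By first-moment bounds, with probability at least $1/2$ the event $\mathcal G$ holds and $U$ contains:

- no vertex with $\xi>\xi^*$;
- no two vertices within distance $4\sqrt\eta$;
- no source above altitude $b+2$ of depth less than $u^*$.

Assume this. Let $e$ be the worst edge added after the invasion passes altitude $b+3\Lambda$, up to the moment it passes $b+6\Lambda$. Let $t_e$ be its level, $x$ its new endpoint, and $S$ the set invaded before it. Let $s$ be the vertex of greatest altitude in $S$.

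The first edge of this period has level at most $b+4\Lambda+2$, so $t_e<b+6\Lambda$. The later edges of the period join $x$ to a vertex above $b+6\Lambda$, from which a ladder starts. By Lemma 2.1(a), the depth of $x$ is at most $z(x)-t_e\le z(s)+1-t_e$. By (1)–(3), this depth is at least $u^*$.

We have shown that, with probability at least $1/2$, the invasion has an initial segment $S$, with top vertex $s\in U$ of altitude in $(b+3\Lambda,b+6\Lambda]$, such that:

- (S1) every edge leaving $S$ has level at most $z(s)+1-u^*$;
- (S2) the vertices of $S$ have values at most $z(s)+\xi^*$, and the neighbors of $s$ have marks at most $\xi^*$;
- (S3) the vertices of $S$ above altitude $z(s)-1$ are within $2R$ of $s$, and no other vertex is within $4\sqrt\eta$ of $s$.

By the pigeonhole principle, there is an $\mathcal F_b$-measurable point such that, with polynomial probability, this holds with $s$ within $\eta^2$ of that point. Call this event $B$, and move the origin to that point. Deleting vertices above altitude $\eta^2$ preserves $B$.

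*Step 2: three independent events.* Put $t=2-2\eta-\eta^2-u^*$. Let $M$ be the slab $|z-1|\le4\eta$. Let $Z$ be the set of marked points within horizontal distance $2$ of the origin that satisfy
$$\eta^2<z<2-2\eta-\eta^2,\qquad w\ge t .$$
By Lemma 4.5, $Z$ has intensity $O(\log\Lambda)$. Let $\mathbf e$ be the upward unit vector, and consider the following events.

1. The vertices below $M$ and outside $Z$, taken alone, satisfy $B$.
2. The vertices above $M$ and outside $Z$, taken alone, have a source $x^*$ of depth at most $u^*$ within $\eta^2$ of $(2-2\eta)\mathbf e$, with no other vertex within $4\sqrt\eta$ of $x^*$.
3. The set $Z\setminus M$ has no vertex. Within horizontal distance $D+2$ of the origin, $M$ has exactly one vertex $y$. It lies within $\eta^2$ of $(1-\eta)\mathbf e$ and has $\xi(y)\ge\xi^*$.

They depend on disjoint regions, and each has polynomial probability. For the first, this follows from Step 1. For the second, note that deleting vertices of smaller altitude than a source does not affect it. The probability is therefore at least $\eta^{2m}(\kappa-C\Lambda^2\eta^{m/2})/C$. For the third, it is at least $\Lambda^{-C}\eta^{2m}\kappa$.

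*Step 3: together they imply $E_b$.* The only edges joining $S$ or $I(x^*)$ to a vertex outside its own region are $sy$ and $yx^*$. A neighbor of $y$ of altitude at most $\eta^2$ is within $4\sqrt\eta$ of $s$, so it is $s$. Likewise, the only neighbor of $y$ of altitude at least $2-2\eta-\eta^2$ is $x^*$. All the other neighbors of $y$ have values below $t$, while the values in $I(x^*)$ are at least $t$.

The invasion follows $S$ until it reaches $s$. By (S2), $y$ is the highest neighbor of $s$, so $y$ is added next. From then on, consider the edge $yx^*$ or, once $x^*$ is invaded, the next edge of $I(x^*)$. Its level is at least $\min(t,w(y))$. By (S1) and (S2), it beats every edge from $S$ to the outside of $S\cup\{y\}$. It also beats every other edge leaving $y$ or the invaded part of $I(x^*)$.

Hence the invasion stays in $S\cup\{y\}\cup I(x^*)$ until $I(x^*)$ is complete. At that time $y$ satisfies (i) and (ii), and $E_b$ holds. □

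### 4.5 Reflecting at the cuts

**Proof of Theorem 4.2.** Let $y$ be a cut. Reflect all the vertices above altitude $z(y)$ through the vertical line containing $y$.

Values are unchanged. So are the distances between vertices on the same side of $y$, and the distances to $y$. By (i) and (ii), no invaded vertex other than $y$ has a neighbor on the other side, either before or after the reflection. The reflection therefore maps the stopped invasion to the stopped invasion of the new configuration. It also preserves the set of cuts, because conditions (i) and (ii) at any other invaded vertex involve only $y$ and vertices on one side of $y$.

Let $y_1,y_2,\dots$ be the cuts in order of altitude. Let $\Phi_j$ be the reflection at $y_j$, or the identity if $y_j$ does not exist. For a fixed point $y$, the reflection is an involution that preserves both the Poisson law and the property that $y$ is the $j$-th cut. By the Mecke formula, $\Phi_j$ preserves the law of the process.

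Let $\Delta_j$ be the horizontal part of $y_{j+1}-y_j$. The map $\Phi_j$ changes the sign of $\Delta_l$ for all $l\ge j$. So, given the number of cuts and the $\Delta_j$ up to sign, the signs are independent and uniform.

There are at most $3H$ cuts. By Lemmas 4.4 and 4.7, w.o.p. $|\Delta_j|\le2RR_2$ for all $j$, and every invaded vertex is within $2R(R_2+2\Lambda)$ of a cut. By Hoeffding's inequality, w.o.p. all the partial sums of the $\Delta_j$ have norm at most $2\Lambda RR_2\sqrt{3H}$. If $C_0$ is large, the invasion therefore stays within $H/\Lambda$ of the vertical axis. The bound on altitudes follows from (2). Finally, $B(0,4)$ has at most $\Lambda^2$ vertices w.o.p., and we take a union bound over $v$. □

## 5 From the Flat Model to the Clusters

Put $\Lambda=\delta^{-2c}$ and $H=\Lambda^{C_0}$, so that $\log\Lambda$ is comparable to $\log n$. We will take $c$ small; in particular $\Lambda^3H\delta\to0$.

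An event of probability $\pi$ for a Poisson sample of mean size $n$ has probability $O(\pi\sqrt n)$ for a sample of size $n$. We may therefore work with a Poisson sample, provided we obtain failure probabilities $O(1/n)$. By Chernoff bounds, w.o.p.
$$\text{every ball of radius }\delta/10\text{ meets } L,\qquad |\tilde f-f|\le\Lambda\delta/2\ \text{ on } L. \tag{4}$$

### 5.1 Comparing with the flat model

Fix $\gamma>0$, and let $N=\nabla f/|\nabla f|$. A point $x_0$ with $|\nabla f(x_0)|\ge\gamma$ is *good* if the following holds, however ties are broken. The invasion from any vertex within $\delta$ of $x_0$ leaves $B(x_0,H\delta)$, and its first vertex outside this ball is within $3H\delta/\Lambda$ of $\exp_{x_0}(H\delta N(x_0))$. This depends only on the data in $B(x_0,2H\delta)$.

**Lemma 5.1** *Let $A>0$. If $c$ is small enough in terms of $m,a,A$, then for large $n$ each such $x_0$ is good with probability at least $1-\Lambda^{-A}$.*

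**Proof.** Use normal coordinates at $x_0$, with $N(x_0)$ vertical. Take $\delta$ as the unit of length and $\delta|\nabla f(x_0)|$ as the unit of value. In $B(0,3H)$:

- distances are Euclidean up to a factor $1+O(H^2\delta^2)$;
- $f$ equals $z$ plus a constant, up to $O(H^2\delta)$;
- the intensity of the sample is constant up to a factor $1+O(H\delta)$.

Call a probability *negligible* if it is at most $\Lambda^{O(1)}\delta^{a/2}$, with an exponent depending only on $m$. For small $c$, negligible probabilities are $o(\Lambda^{-A})$.

*Case* (E1). Except with negligible probability, the marked sample in $B(0,3H)$ coincides with a flat model, after a constant is added to the marks. Again except with negligible probability, no two vertices of this model have values within $\delta^{a/2}$, or a distance within $\delta^{a/2}$ of $1$. The edges and their order are then the same in both settings, and Theorem 4.2 applies.

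*Case* (E2). We may truncate the errors at $\sigma\log n$. If $n\delta^m\le\Lambda^{1/2}$, we argue as above. Otherwise, choose $u$ with $n\delta^m\,\mathrm P(\xi\ge u)=\Lambda^{1/2}$. In the original units, call a vertex *high* if $\xi\ge u$, and *strong* if $\xi\ge u+\delta/\log^2n$. The high vertices can be coupled with a flat model as above, so it remains to show that the others play no role.

Strong vertices have intensity of order $\Lambda^{1/2}$. So w.o.p. every ball of radius $\theta=\Lambda^{-1/(4m)}$ in $B(0,3H)$ contains one. Let $b$ be a vertex that is not high, and $x$ a neighbor of $b$. Choose a strong vertex $b'$ within $3\theta$ of $b$ and within $1-\theta$ of $x$, and a ladder of strong vertices from $b'$. Since $\theta\log^2n\to0$, all the vertices of this ladder are higher than $b$. The resulting path from $x$ beats $xb$. By Lemma 2.1(a), the invasion never adds $b$.

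If the invasion starts at $b$, its first step goes to a high vertex $x$ of greater value. The same path from $x$ then beats every edge at $b$. From then on, the invasion is that of $x$ among the high vertices.

*Case* (E3) is treated in Appendix A. □

### 5.2 Locating the seeds

**Lemma 5.2** *Assume* (4) *and let $n$ be large. There is exactly one seed near each prominent peak, at a distance $o(1)$ from it, and there are no other seeds. Each peak $p$ has a fixed neighborhood $U_p$ whose vertices lie in a single cluster $C(p)$.*

**Proof.** By (4), a path in $\{f\ge t\}$ is followed by a path of the graph with values at least $t-o(1)$, and conversely. A point $x$ that is not a prominent peak is joined to a strictly higher point within $\{f>f(x)-\tau\}$. By Lemma 3.1(a), seeds cannot accumulate at $x$.

If $p$ is prominent and $\varepsilon$ is small, then $p$ is the highest point of its component in $\{f\ge f(p)-\tau-\varepsilon\}$. The highest vertex of that component is a seed. Two seeds near $p$ would contradict Lemma 3.1(a). All seeds have values above $\tau$, so all the final entries are output.

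For any peak $p$, let $U_p$ be its component in $\{f>f(p)-\varepsilon\}$, for a small $\varepsilon$. The last assertion follows from Lemma 3.1(c). □

### 5.3 Following the gradient lines

**Lemma 5.3** *Let $K$ be a compact subset of $A(p)$. With probability tending to $1$, all the vertices in $K$ belong to $C(p)$.*

**Proof.** The gradient lines from $K\setminus U_p$ enter a smaller neighborhood of $p$ after a bounded length. Until then they stay away from all critical points, say in $\{|\nabla f|\ge2\gamma\}$, and hence away from the seeds.

Take a $\delta$-net of $\{|\nabla f|\ge\gamma\}$, and call a vertex good or bad according to its nearest net point. Apply Lemma 5.1 with $A=m(C_0+2)+2$. Net points more than $4H\delta$ apart are independent. A ball of radius $\Lambda^2H\delta$ therefore contains $k$ bad net points at such mutual distances with probability at most $\Lambda^{-k}$. Choose a large constant $k$. Except with probability $O(1/n)$, the bad vertices in every such ball are covered by $k$ balls of radius $5H\delta$.

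Starting from a vertex of $K\setminus U_p$, we make the following moves.

- From a good vertex, move to the exit vertex given by the definition of goodness. Then $f$ increases by at least $\gamma H\delta/2$.
- From a bad vertex $v$, choose $r=20jH\delta$, with $1\le j\le k+1$, such that no bad vertex is at a distance in $[r,r+\delta]$ from $v$. Move to the first vertex outside $B(v,r)$ in the invasion from $v$. This vertex is good. By (4), a path of the graph along which $f$ increases leads from $v$ out of this ball. So, by Lemma 2.1(a), $f$ decreases by at most $\Lambda\delta$.

By Lemma 3.1(b), these moves do not change the cluster, as long as they stay away from the seeds.

Between two successive bad moves, $f$ increases by at least $\gamma H\delta/4$. Each of the $k$ covering balls is therefore the origin of $O(1)$ bad moves, and among any $\Lambda$ consecutive moves only $O(1)$ are bad. The sequence of vertices is thus an Euler scheme for the vector field $N$, with step $H\delta$ and total error $O(H\delta)$ over any $\Lambda$ consecutive steps. By Grönwall's lemma, it stays within $O(1/\Lambda)$ of the gradient line. It therefore reaches $U_p$ without approaching a seed. □

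**Proof of Theorem 4.1.** By Lemmas 5.2 and 5.3, it remains to show that $C(p)=C(q(p))$ for every non-prominent peak $p$.

Take a small sphere around $s_p$, and then a small $\varepsilon>0$. The sphere meets $\{f\ge f(s_p)-2\varepsilon\}$ in two pieces. Let $\Sigma$ be the piece crossed by the line ascending to $q(p)$. It avoids the stable manifold of $s_p$. Since $A(q(p))$ is open, it contains a compact neighborhood of $\Sigma$ when the sphere and $\varepsilon$ are small.

All the peaks in the component of $p$ in $\{f>f(s_p)\}$ are non-prominent. Within $\{f\ge f(s_p)-2\varepsilon\}$, the set $\Sigma$ thus separates $p$ from $q(p)$ and from all the prominent peaks.

A path of the graph with values above $f(s_p)-\varepsilon$ joins a vertex near $p$ to a vertex near $q(p)$. By Lemma 2.1(a), the invasion from the first vertex stays above this level until it reaches the second. It therefore comes within $\delta$ of $\Sigma$ before meeting a seed. The vertex where this happens belongs to $C(p)$ by Lemma 3.1(b), and to $C(q(p))$ by Lemma 5.3.

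For the last assertion of the theorem, take $K$ of probability arbitrarily close to $1$. □

### 5.4 Deterministic errors

**Proposition 5.4** *Let $\alpha$ be a regular value of $f$, below all the prominent peaks, such that $\{f=\alpha\}$ is connected. With probability tending to $1$, there are values $\tilde f$ with $|\tilde f-f|=O(\delta)$ for which all the sample points of $\{f<\alpha\}$ belong to one cluster.*

When $\{f<\alpha\}$ meets two basins, a positive fraction of the points is therefore misassigned.

**Proof.** For a large constant $k$, consider the bands
$$B_1=\{\alpha\le f<\alpha+k\delta\},\qquad B_2=\{\alpha+k\delta\le f<\alpha+2k\delta\}.$$
No edge jumps over a band, and the graph on $B_1$ is connected. Set $\tilde f=\alpha+k\delta$ on $B_1$, $\tilde f=\alpha$ on $B_2$, and $\tilde f=f$ elsewhere.

The vertices of $B_1$ form a component of $\{\tilde f\ge\alpha+k\delta\}$, which has no seed by Lemma 5.2. By Lemma 3.1(c), they lie in one cluster. Every vertex of $\{f<\alpha\}$ is joined to its seed by a path within its own cluster, and this path meets $B_1$. □

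## 6 Conclusion

Persistence-based merging does more than correct the number of clusters. Under random errors it reconstructs the gradient flow, in every dimension, at noise levels polynomially beyond the worst-case limit $\delta$.

The theorem also bears on the soft clustering proposed at the end of [1], which is obtained by rerunning the algorithm on randomly perturbed inputs. Under the perturbations (E2), the vote of a typical point concentrates on its true basin.

We expect Theorem 4.1 to hold for much larger errors, and for bandwidths comparable to $\delta$. The first extension would require reducing the exponent $C_0$ towards $1$, which our argument does not achieve. The second calls for a version of Lemma 4.7 for correlated values.

## A Appendix — Proof of Lemma 5.1 for the Ball Estimator

Lengths are measured in the rescaled coordinates of Section 5.1, where the bandwidth is $\bar h=h/\delta\le\delta^a$. Values are measured in the original units. Put $k=nh^m$, so that $\delta^{-2+2c}\le k\le\delta^{-2}$.

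**A stationary error field.** Realize the sample in $B(0,4H)$ by deleting each point of a homogeneous Poisson process $\omega$ with probability $O(H\delta)$. For $x\in\omega$, let $\xi(x)$ be the number of points of $\omega$ in the Euclidean ball $B(x,\bar h)$, centered by the intensity of that ball and divided by $v_mk$.

W.o.p., the number of deleted points in this ball is within $\sqrt{kH\delta}\log n$ of its mean. The geodesic and Euclidean balls differ by a shell of relative volume $O(H^2\delta^2)$. Hence, w.o.p., every sample point of $B(0,3H)$ satisfies
$$\tilde f(x)=f(x)+\xi(x)+O(\delta^{1+a}),\qquad |\xi(x)|=O(k^{-1/2}\log n). \tag{5}$$

**Choice of a threshold.** Tile space by *cells* of diameter $\bar h$. Let $P(u)$ be the probability that a cell contains a point with $\xi\ge u$. These events are independent for cells more than $2\bar h$ apart. With $s=\delta/\log^2n$, we claim that for every $A'$,
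$$P(u+s)\ge P(u)/4-O(n^{-A'}). \tag{6}$$

To see this, add an independent Poisson process of relative intensity $Cs$, keeping the centering and the normalization. Since $sk\to\infty$, a given point sees its $\xi$ increase by at least $s$ with probability at least $1/2$. On the $\bar h$-neighborhood of the cell, the likelihood ratio of the new law to the old one is at most $\exp O(s^2k+s\sqrt k\log n)\le2$, w.o.p. under the new law. This proves (6).

By (6), there is $u$ such that $P(u)$ and $P(u+s)$ are both of order $\Lambda^{1/2}\bar h^m$. Call a point *high* if $\xi\ge u$, and *strong* if $\xi\ge u+s$.

**Poisson approximation.** A *leader* is a high point that maximizes $\xi$ within distance $4\bar h$, with ties broken by independent labels. The leaders, marked by $\xi$, form a stationary process with range of dependence $10\bar h$. Each cell contains at most one, so their intensity is $O(\Lambda^{1/2})$.

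Consider the pairs of cells in $B(0,4H)$ that contain two high points at a distance in $(4\bar h,m\sqrt{\bar h}]$. Their expected number is $O(H^m\Lambda\bar h^{m/2})$, which is negligible. In the absence of such pairs, the high points form groups of diameter at most $4\bar h$, each with one leader. The same estimate shows that strong leaders have intensity of order $\Lambda^{1/2}$.

Tile space by cubes of side $\sqrt{\bar h}$, and remove from each a margin of width $5\bar h$. The margins contain a leader with negligible probability, and the remaining cubes are independent. A point process with mean measure $\nu$ and expected number of pairs $\beta$ is within $O(\beta+|\nu|^2)$ of the Poisson process of intensity $\nu$ in total variation. We apply this in each cube and sum.

Except with negligible probability, the leaders in $B(0,3H)$ therefore coincide with a flat model, once the marks are truncated, rescaled and shifted, and none of them is deleted. As in case (E1), we may assume that in this model no two rescaled values are within $\delta^{a/2}$ of each other and no distance is within $\delta^{a/2}$ of $1$.

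**Removing the other vertices.** The vertices that are not high are removed exactly as in case (E2), using strong leaders and (5). Among the high vertices, the members of a group are adjacent to each other and have the same other neighbors. Call the highest member of each group its *representative*. By (5), the graph of the representatives, with its order on the edges, is that of the flat model.

Let $b$ be a high vertex that is not a representative, $b^*$ its representative, and $y$ its highest neighbor, which is a representative. Any edge $bx$ with $x\ne y$ is beaten by every edge of the walk $b,y,b^*,x$, with repeated vertices removed. By Lemma 2.1(a), it is never invaded. So $b$ can only be a leaf of the invasion tree, attached to $y$.

After at most two initial steps, the invasion thus adds representatives in the same order as in the flat model, and every other vertex it adds is adjacent to an invaded representative. Theorem 4.2 then shows that $x_0$ is good. □
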